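\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\allowdisplaybreaks

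\begin{document}

\title[The CLT for sample block correlation matrices]{A Short Proof of the CLT for Spectral Statistics of\\ Sample Block Correlation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sample block correlation matrix of $k$ independent sub-vectors has the same nonzero eigenvalues as a sum of $k$ independent random projections. Bao, Hu, Xu and Zhang proved a CLT for its linear spectral statistics, centred by a free additive convolution of Bernoulli laws, in which the number of blocks may grow and their sizes may be of different orders. We give a short proof of this theorem. Each projection is expanded along the basis dual to its rows, and each row is then integrated out in one step by the covariance formula for quadratic forms. One kernel yields both the mean and the variance. No cumulant expansion, fluctuation averaging or Green function comparison is needed. The same argument covers known and unknown population means, under a $4+\delta$ moment condition and without continuity of the entry distributions.
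\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Main problem and matrix model}
Let a random vector $\mathbf y\in\R^p$ be split into sub-vectors $\mathbf y_1,\dots,\mathbf y_k$ of dimensions $p_1,\dots,p_k\ge1$. Given $N$ independent samples, one wishes to test whether the sub-vectors are independent. We consider the regime in which $p$ may be proportional to $N$, and $k$ and the $p_t$'s may depend on $N$.

The likelihood ratio test for Gaussian data is due to Wilks \cite{Wilks}. For high-dimensional Gaussian data, its CLT was obtained in \cite{JY}, and a Schott type statistic was studied in \cite{BHPZ}. For general distributions, the scalar case $p_t=1$ was treated in \cite{GHPY}, and Wilks' statistic with a growing number of blocks in \cite{Dor}. Bao, Hu, Xu and Zhang \cite{BHXZ} unified these directions by a CLT for all analytic linear spectral statistics of the sample block correlation matrix. We know of no other proof of their theorem in its full generality. The purpose of this paper is to give a simpler one.

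As in \cite{BHXZ}, assume that $\mathbf y_t=T_t\mathbf x_t+\E\mathbf y_t$, where $T_t$ is invertible and $\mathbf x_t$ is standardized. Let $X_t$ be the $p_t\times N$ matrix of samples of $\mathbf x_t$, and let $X$ be the $p\times N$ matrix obtained by stacking the $X_t$'s. Put
\[
J:=I\quad\text{(known mean)},\qquad J:=I-N^{-1}\mathbf 1\mathbf 1^\T\quad\text{(unknown mean)},\qquad n:=\Tr J.
\]
The sample block correlation matrix is $\mathsf D^{-1/2}\mathsf S\mathsf D^{-1/2}$, where $\mathsf S$ is the sample covariance matrix and $\mathsf D$ is its block diagonal part. Its nonzero eigenvalues are those of
\begin{equation}\label{H}
H:=\sum_{t=1}^kP_t,\qquad P_t:=JX_t^\T(X_tJX_t^\T)^{-1}X_tJ.
\end{equation}
Thus $P_t$ is the orthogonal projection onto the row space of $X_tJ$; this also defines $P_t$ when the inverse does not exist. We regard $H$ as an operator on the $n$-dimensional range of $J$.

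\subsection{Free additive convolution}
Let $y_t:=p_t/n$, $y:=\sum_ty_t$ and $\mu_t:=(1-y_t)\delta_0+y_t\delta_1$. Write $m_\mu(z):=\int(\lambda-z)^{-1}\mu(\mathrm d\lambda)$ for the Stieltjes transform of a measure $\mu$, and set
\[
\mu_\boxplus:=\mu_1\boxplus\dots\boxplus\mu_k,\qquad m:=m_{\mu_\boxplus},\qquad F:=-1/m.
\]
We use only the analytic definition of $\mu_\boxplus$ \cite{BB,CG}. It provides analytic subordination functions $\omega_t:\C^+\to\C^+$ such that
\begin{equation}\label{sub}
\Im\omega_t(z)\ge\Im z,\qquad m=m_{\mu_t}(\omega_t),\qquad \sum_{t=1}^k\omega_t=z+(k-1)F.
\end{equation}
These functions are extended to the lower half plane by conjugation. The CLT is expressed through the meromorphic functions
\begin{align}
\cA(z)&:=\frac12\bigg[\sum_{t=1}^k\frac{\omega_t''(z)}{\omega_t'(z)}+(k-1)\Big(\frac{2m'(z)}{m(z)}-\frac{m''(z)}{m'(z)}\Big)\bigg],\label{A}\\
\cK(z,\zeta)&:=\sum_{t=1}^k\frac{\omega_t'(z)\omega_t'(\zeta)}{(\omega_t(z)-\omega_t(\zeta))^2}-\frac1{(z-\zeta)^2}-\frac{(k-1)m'(z)m'(\zeta)}{(m(z)-m(\zeta))^2}.\label{K}
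\end{align}

\subsection{Main results}
Fix positive constants $c_0$, $C_0$ and $\delta$.

\begin{assumption}[Matrix entries]\label{as1}
The entries of $X$ are real and independent, and its columns are identically distributed. Moreover, $\E X_{ji}=0$, $\E X_{ji}^2=1$ and $\E|X_{ji}|^{4+\delta}\le C_0$.
\end{assumption}

\begin{assumption}[Dimensional parameters]\label{as2}
We have $y\le C_0$ and $\max_ty_t\le1-c_0$.
\end{assumption}

Given $0<\lambda_-<\lambda_+$, let $\Sigma:=\{0\}\cup[\lambda_-,\lambda_+]$ if $y\le1-c_0$ for all $N$, and let $\Sigma:=[0,\lambda_+]$ otherwise. The centred linear spectral statistic is
\[
S(f):=\Tr Jf(H)-n\int f\dd\mu_\boxplus.
\]

\begin{thm}\label{main}
Under Assumptions \ref{as1} and \ref{as2}, there are $\lambda_\pm$, depending only on $c_0,C_0,\delta$, for which the following statements hold.

{\rm(i)} The set $\Sigma$ contains $\supp\mu_\boxplus$ and, with probability tending to one, the spectrum of $H$. The functions $\cA$ and $\cK$ extend analytically to $\C\setminus\Sigma$ and $(\C\setminus\Sigma)^2$.

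{\rm(ii)} Let $f$ be a fixed function that is analytic in a neighbourhood of $\Sigma$ and real on the real axis. Let $\gamma_1,\gamma_2$ be positively oriented contours that surround $\Sigma$ and lie, with their interiors, in this neighbourhood. They may have several components. Then
\begin{equation}\label{asigma}
a_f:=-\frac1{2\pi\ii}\oint_{\gamma_1}f(z)\cA(z)\dd z,\qquad
\sigma_f^2:=-\frac1{2\pi^2}\oint_{\gamma_1}\oint_{\gamma_2}f(z)f(\zeta)\cK(z,\zeta)\dd\zeta\dd z
\end{equation}
are bounded in $N$, with $a_f\in\R$ and $\sigma_f^2\ge0$, and
\begin{equation}\label{cf}
\E e^{\ii\xi S(f)}-\exp\big(\ii\xi a_f-\xi^2\sigma_f^2/2\big)\longrightarrow0,\qquad\xi\in\R.
\end{equation}
In particular, if $\sigma_f^2>c$ for some constant $c>0$, then
\[
\frac{S(f)-a_f}{\sigma_f}\Rightarrow\mathcal N(0,1).
\]
\end{thm}

Here $S(f)$ may be given any real value on the event that the spectrum is not contained in $\Sigma$.

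\begin{remark}
With $J=I$, Theorem \ref{main} contains both cases of the main result of \cite{BHXZ}, Theorem 1.11 there. (All our references are to the arXiv version.) Their large contours surround $[0,\lambda_+]$. When $\lim y<1$, they also allow contours that surround $[\lambda_-,\lambda_+]$ but not $0$, so as to include $f=\log$. To obtain this case, set $f=0$ near the origin; a small circle around the origin then adds nothing to \eqref{asigma}. The value assigned to $f(0)$ does not affect $S(f)$, because the $n-p$ zero eigenvalues cancel the atom of $n\mu_\boxplus$ (Lemma \ref{spec} and Corollary \ref{smooth}). The bound on $\max_ty_t$ is their condition $\lim y_t<1$, read uniformly in $t$ as in their proofs.
\end{remark}

\begin{remark}
The theorem also gives the extensions of this CLT to an unknown mean and to $4+\delta$ moments, stated in \cite[Theorems 1.18 and 1.20]{BHXZ}. Their continuity assumption on the entries and their condition $y-\max_ty_t\ge c$ are not needed. When $J\ne I$, taking the trace over all of $\R^N$ adds $f(0)$ to the statistic. This is the role of the term $-1/z$ in the bracket of their Theorem 1.18, which should be $-2/z$ to agree with the last display of their Appendix H.
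\end{remark}

\subsection{Proof Strategy}
The proof in \cite{BHXZ} applies cumulant expansions to the individual entries of $X$. It establishes a perturbed subordination system by recursive high moment estimates and a fluctuation averaging over the blocks. It then inverts this system along the contours by the Newton--Kantorovich theorem and a continuity argument. Entrywise estimates of several Green function products handle the third and fourth cumulants. The sample mean and the weaker moment condition require further arguments.

We work with whole rows instead. The proof has three ingredients.

First, expanding $P_t$ along the basis dual to its rows gives an exact formula, \eqref{defect}, for the error in the $t$-th subordination equation. The error is an average of self-normalized quadratic forms, one for each row. The covariance of two quadratic forms does not involve the third cumulant. After self-normalization, the fourth cumulant multiplies only the deviations of diagonal entries from their average. These deviations are small by the Efron--Stein inequality and the exchangeability of the samples, so we never compute a diagonal entry.

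Second, we apply the stability argument only to expectations. Each expected error is $O(1/N)$, and the errors are summed with the weights $y_t$, so there is nothing to average. Stability itself follows from one application of the Cauchy--Schwarz inequality, uniformly in $k$. The result is a uniform $L^2$ bound for $S(f)$.

Third, this bound and Runge's theorem reduce the CLT to rational functions with poles far from the real axis. There every denominator is bounded away from zero. One Taylor expansion of \eqref{defect} produces a kernel $\Gamma$ with $\Gamma(z,z)=\cA(z)$ and $\partial_\zeta\Gamma=\cK$.

The general tools have earlier sources. Removing one vector at a time is classical for sample covariance matrices \cite{BS04}. The differential equation for the characteristic function is used in \cite{LP} and in \cite{BHXZ}. Its combination with rank one perturbations and a density argument appears in \cite{Shch} and in \cite{GLPP}; the latter treats sums of independent rank one matrices and is the closest to our method. Rank one updates of a random projection are used in \cite{DLLM}, and the dual basis underlies the negative second moment identity of \cite{TV}. The flatness of the diagonal of a random projection is studied in \cite{AY}. The fixed point form of subordination comes from \cite{BB}, and the hyperbolic semi-metric in our stability argument is used, for instance, in \cite{Lou,Cho}. The passage from bounds polynomial in $1/\Im z$ to smooth test functions follows \cite{HT,NY}. Transferring bounds to deterministic quantities through an enlarged model is the meta-model argument of \cite{NY}, also used in \cite[Lemma 4.1]{BHXZ}. For two Haar-rotated matrices, the logarithmic form of the kernels is found in \cite[Theorem 10.2.6]{PS} and \cite{BSX}.

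No result of \cite{BHXZ} is used. Apart from \eqref{sub} and textbook tools, we quote only general bounds on the extreme singular values of a matrix with independent entries. They serve to locate the spectrum and to justify a regularization of the entries.

\subsection{Notations and Conventions}
Throughout, $N$ is sufficiently large. The positive constants $c,C$ may change from line to line, and they never depend on $N$, $k$ or the $p_t$'s. For $z\in\C\setminus\R$, the symbol $\Lambda$ denotes any bound of the form $C(1+|z|+|\Im z|^{-1})^C$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable, and $s_{\min}(Y)^2$ for the least eigenvalue of $YY^\T$. The rows of $X$ are $x_1^\T,\dots,x_p^\T$, and $B_t$ is the set of row indices of $X_t$. For an $N\times N$ matrix $A$, let
\[
(\osc A)^2:=\frac1N\sum_{i=1}^N\Big|A_{ii}-\frac1N\Tr A\Big|^2.
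\]

\subsection{Organization}
Section \ref{s.prelim} contains the estimates and identities for a single row. Section \ref{s.first} proves the $L^2$ bound, and Section \ref{s.clt} proves Theorem \ref{main}. Two routine lemmas are proved in Appendix \ref{s.app}.

\section{Preliminaries}\label{s.prelim}

\subsection{Spectrum and regularization}
Put $\epsilon:=\delta/(8+2\delta)<1/2$. We call $X$ \emph{regular} if it satisfies Assumption \ref{as1}, its entries have densities, and, for every integer $q\ge2$ and every deterministic orthogonal projection $\Pi$ of rank greater than $q$,
\begin{equation}\label{reg}
\E|X_{ji}|^{2q}\le C_qN^{(1-\epsilon)(q-2)},\qquad \E\|\Pi x_j\|^{-q}\le C_qN^{3q}.
\end{equation}

\begin{lemma}\label{spec}
Under Assumptions \ref{as1} and \ref{as2}, and for suitable $\lambda_\pm$ depending only on $c_0,C_0,\delta$, the spectrum of $H$ lies in $\Sigma$ with probability tending to one. If $y\le1-c_0$, then $H$ also has rank $p$ with probability tending to one.
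\end{lemma}

\begin{lemma}\label{regular}
Under the same assumptions, $X$ can be coupled with a regular matrix $\widetilde X$, with a larger constant $C_0$, so that $\|H-\widetilde H\|\le CN^{-2}$ with probability tending to one. Here $\widetilde H$ is defined from $\widetilde X$ by \eqref{H}.
\end{lemma}

We enlarge $C_0$ so that it serves for $\widetilde X$ and for standard Gaussian matrices, which are also regular, and then fix $\lambda_\pm$. By Weyl's inequality, replacing $H$ by $\widetilde H$ changes the statistic in Theorem \ref{main} by $O(1/N)$, with probability tending to one. \emph{We therefore assume that $X$ is regular until the end of Section \ref{s.clt}.}

\subsection{Self-normalized quadratic forms}
Let $x$ be one of the $x_j$'s, and let $\Pi$ be a deterministic orthogonal projection of rank $r\ge c_0n$. Define
\begin{equation}\label{tau}
\tilde x:=\frac{x}{\|\Pi x\|},\qquad u:=\Pi\tilde x,\qquad\tau(A):=\frac{\Tr A\Pi}{r},\qquad D(A):=\tilde x^\T Au-\tau(A).
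\end{equation}
Note that $u^\T Au=\tau(A)+D(\Pi A)$.

\begin{lemma}\label{quad}
Let the complex matrices $A,B$ and the complex vector $v$ be deterministic and of norm at most one. Suppose that $B=B^\T=\Pi B\Pi$. Then
\begin{gather}
\E|D(A)|^2\le CN^{-1},\qquad\E|D(A)|^3\le CN^{-1-\epsilon},\qquad\E|v^\T u|^4\le CN^{-2},\label{q1}\\
r\,\E D(A)=O(\osc\Pi+N^{-\epsilon}),\label{q2}\\
r\,\E D(A)D(B)=2\tau(AB)-2\tau(A)\tau(B)+O(\osc\Pi+\osc B+N^{-\epsilon}).\label{q3}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $A^\circ:=A\Pi-\tau(A)\Pi$ is traceless, and
\[
D(A)=\frac{Z_A}{1+W},\qquad Z_A:=\frac{x^\T A^\circ x}{r},\qquad W:=\frac{x^\T\Pi x-r}{r}.
\]
For a vector with i.i.d.\ standardized entries, whose $l$-th absolute moment is $\nu_l$, a deterministic matrix $R$ and $q\ge2$, one has \cite[Lemma B.26]{BS10}
\[
\E|x^\T Rx-\Tr R|^q\le C_q\big[(\nu_4\Tr RR^*)^{q/2}+\nu_{2q}\Tr\big((RR^*)^{q/2}\big)\big].
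\]
By \eqref{reg}, the $q$-th absolute moments of $Z_A$ and $W$ are therefore $O(N^{-1-\epsilon(q-2)})$. In particular, $\PP(|W|>1/2)$ decays faster than any power of $N$. Every moment of $D(A)$ is bounded by a power of $N$, again by \eqref{reg}. Hence this event is negligible in all the expectations under consideration. On its complement,
\[
D(A)=Z_A-Z_AW+O(|Z_A|W^2),\qquad|v^\T u|^2\le2|v^\T\Pi x|^2/r.
\]
Since $\E|v^\T\Pi x|^4\le C$, this proves \eqref{q1}. It also shows that, up to errors $O(N^{-1-\epsilon})$, we have $\E D(A)=-\E Z_AW$ and $\E D(A)D(B)=\E Z_AZ_B$.

For symmetric $R$, expanding the product gives
\[
\E\big[x^\T A^\circ x\,(x^\T Rx-\Tr R)\big]=2\Tr A^\circ R+(\nu_4-3)\sum_iA^\circ_{ii}R_{ii}=2\Tr A^\circ R+O(N\osc R),
\]
where the last step uses $\Tr A^\circ=0$. Take $R=\Pi$ and $R=B^\circ$. As $\Tr A^\circ\Pi=0$ and $\Tr A^\circ B^\circ=r(\tau(AB)-\tau(A)\tau(B))$, we obtain \eqref{q2} and \eqref{q3}.
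\end{proof}

\subsection{Removing one row}
Let $G(z):=J(H-z)^{-1}$, $Q_t:=J-P_t$ and $\phi(a):=a/(1+a)$. We compare the random functions
\[
m_N:=\frac{\Tr G}{n},\qquad\alpha_t^c:=\frac{\Tr Q_tG}{n-p_t},\qquad\beta_t^c:=\frac{\Tr P_tG}{p_t}
\]
with $m$, $\alpha_t:=-1/\omega_t$ and $\beta_t:=1/(1-\omega_t)=\phi(\alpha_t)$. The two triples obey the same linear relations:
\begin{align}
m_N&=(1-y_t)\alpha_t^c+y_t\beta_t^c,&1+zm_N&=\sum_ty_t\beta_t^c,\label{linc}\\
m&=(1-y_t)\alpha_t+y_t\beta_t,&1+zm&=\sum_ty_t\beta_t.\label{lin}
\end{align}
Indeed, \eqref{linc} follows from $J=Q_t+P_t$ and $HG=J+zG$. The first relation in \eqref{lin} is $m=m_{\mu_t}(\omega_t)$. It implies $1+\omega_tm=y_t\beta_t$, and summing over $t$ gives the second by \eqref{sub}. It remains to control
\[
\cE_t:=\beta_t^c-\phi(\alpha_t^c).
\]

For $j\in B_t$, let $P_t^{(j)}$ be the projection onto the span of $\{Jx_l:l\in B_t,\ l\ne j\}$, and put $\Pi_j:=J-P_t^{(j)}$. This projection is independent of $x_j$ and almost surely has rank $n-p_t+1$. Define $\tilde x_j,u_j,\tau_j,D_j$ by \eqref{tau} with $(x,\Pi)=(x_j,\Pi_j)$. Lemma \ref{quad} applies to them conditionally on the other rows; we write $\E_j$ for this conditional expectation. Let $G_j$ be the Green function with row $j$ deleted, and set
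\[
s_j:=u_j^\T G_ju_j,\qquad g_j:=\tau_j(G_j),\qquad d_j:=s_j-g_j=D_j(\Pi_jG_j\Pi_j).
\]
Since $P_t=P_t^{(j)}+u_ju_j^\T$, we have
\begin{equation}\label{rank1}
Q_t=\Pi_j-u_ju_j^\T,\qquad G=G_j-\frac{G_ju_ju_j^\T G_j}{1+s_j},\qquad Gu_j=\frac{G_ju_j}{1+s_j}.
\end{equation}
Each of $s_j$, $g_j$, $\alpha_t^c$ and $\E\alpha_t^c$ is the Stieltjes transform of a probability measure. For $\eta=\Im z>0$, any such transform $g$ satisfies
\begin{equation}\label{stielt}
\Im(-1/g)\ge\eta,\qquad|g|\le\eta^{-1},\qquad|1+g|^{-1}\le1+\eta^{-1}.
\end{equation}
The last two bounds follow from the first, so they also hold for $\alpha_t$. In particular, $|\phi(g)-\phi(\tilde g)|\le\Lambda|g-\tilde g|$ for any two of these functions.

\begin{lemma}\label{ident}
For every matrix $A$ with $A=JA$,
\begin{equation}\label{dual}
\Tr AP_t=\sum_{j\in B_t}\tilde x_j^\T Au_j.
\end{equation}
Moreover, with $A_j:=(I-\phi(g_j)\Pi_j)G_j$,
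\begin{gather}
\cE_t=\frac1{p_t}\sum_{j\in B_t}\Big[\phi(g_j)-\phi(\alpha_t^c)+\frac{D_j(A_j)}{1+s_j}\Big],\label{defect}\\
(n-p_t)(g_j-\alpha_t^c)=\frac{u_j^\T G_j\Pi_jG_ju_j+s_j}{1+s_j}-g_j,\qquad j\in B_t.\label{shift}
\end{gather}
\end{lemma}

\begin{proof}
The vectors $x_j^\vee:=\Pi_jx_j/\|\Pi_jx_j\|^2$, $j\in B_t$, lie in the range of $P_t$ and satisfy $(Jx_l)^\T x_j^\vee=\delta_{lj}$. They form the basis dual to $(Jx_j)_{j\in B_t}$. Thus $P_t=\sum_jx_j^\vee x_j^\T J$, which gives \eqref{dual}.

Take $A=G$. By \eqref{rank1}, the $j$-th term of \eqref{dual} is
\[
\frac{g_j+D_j(G_j)}{1+s_j}=\phi(g_j)+\frac{D_j(G_j)-\phi(g_j)d_j}{1+s_j}=\phi(g_j)+\frac{D_j(A_j)}{1+s_j}.
\]
This proves \eqref{defect}. To get \eqref{shift}, insert \eqref{rank1} into $(n-p_t)\alpha_t^c=\Tr\Pi_jG-u_j^\T Gu_j$ and use $\Tr\Pi_jG_j=(n-p_t+1)g_j$.
\end{proof}

\begin{lemma}\label{conc}
For $z\in\C\setminus\R$ and all $t,j$,
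\[
\Var m_N+\Var\alpha_t^c\le\Lambda N^{-2},\qquad\E(\osc\Pi_j)^2+\E(\osc\Pi_jG_j\Pi_j)^2\le\Lambda N^{-1}.
\]
\end{lemma}

\begin{proof}
We use the Efron--Stein inequality in the form $\Var Y\le\sum_j\E|Y-Y_j|^2$, where each $Y_j$ is any function of the rows other than $x_j$ \cite[Theorem 3.1]{BLM}.

Let $A$ be one of $G$, $Q_t$ and $Q_tGQ_t$. Let $A^{(j)}$ be the same matrix with row $j$ deleted, where $j$ may belong to any block. By \eqref{rank1}, $A-A^{(j)}$ is a sum of at most seven terms $\theta R_1u_ju_j^\T R_2$. Here $R_1,R_2$ are independent of $x_j$ and have norm at most $\Lambda$, and $\theta$ is a product of at most three factors from $\{s_j,(1+s_j)^{-1}\}$.

The trace of such a term is $\theta u_j^\T R_2R_1u_j$. Replace $s_j$ by $g_j$, and $u_j^\T R_2R_1u_j$ by $\tau_j(R_2R_1)$. The result is independent of $x_j$, and the mean square error is at most $\Lambda/N$ by \eqref{q1}. Hence $\Var\Tr A\le\Lambda$, which is the first claim.

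By the last bound in \eqref{q1}, each diagonal entry of such a term has second moment at most $\Lambda/N^2$. Hence $\Var A_{ii}\le\Lambda/N$. Permuting the columns of $X$ preserves its law and conjugates $A$ by a permutation matrix, so $\E A_{ii}$ does not depend on $i$. It follows that
\[
\E(\osc A)^2\le\frac1N\sum_i\Var A_{ii}\le\Lambda/N.
\]
For $j\in B_t$, the matrices $\Pi_j-Q_t$ and $\Pi_jG_j\Pi_j-Q_tGQ_t$ have Hilbert--Schmidt norm at most $\Lambda$. This gives the second claim.
\end{proof}

\section{First order limit}\label{s.first}

\begin{prop}\label{first}
For $z\in\C\setminus\R$ and all $t$, we have $\|\alpha_t^c-\alpha_t\|_{L^2}+\|m_N-m\|_{L^2}\le\Lambda/N$.
\end{prop}

\begin{proof}
By Lemma \ref{conc} it suffices to treat the expectations. We may assume $\eta:=\Im z>0$.

\emph{The approximate system.} By \eqref{q1} and \eqref{q2},
\[
\E_j\frac{D_j(A_j)}{1+s_j}=\frac{\E_jD_j(A_j)}{1+g_j}-\E_j\frac{D_j(A_j)d_j}{(1+g_j)(1+s_j)}=O(\Lambda/N).
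\]
Also $|g_j-\alpha_t^c|\le\Lambda/N$ by \eqref{shift}. Thus \eqref{defect} gives $\E\cE_t=O(\Lambda/N)$. Put $w_t:=-1/\E\alpha_t^c$ and $F_N:=-1/\E m_N$. Lemma \ref{conc} and \eqref{linc} now yield
\begin{equation}\label{approx}
\E\beta_t^c=\frac1{1-w_t}+O(\Lambda/N),\qquad\E m_N=m_{\mu_t}(w_t)+O(\Lambda/N).
\end{equation}
The functions $\E\alpha_t^c$ and $\E m_N$ are Stieltjes transforms of probability measures on $[0,\infty)$ whose means are at most $p/(n-p_t)\le C$. By Jensen's inequality their imaginary parts are at least $\eta/(C+|z|)^2$. Hence $|w_t|+|F_N|\le\Lambda$.

Define
\begin{equation}\label{h}
h_t(w):=-\frac1{m_{\mu_t}(w)}-w=-y_t+\frac{y_t(1-y_t)}{1-y_t-w}=-\frac{y_t}{(1-w)m_{\mu_t}(w)}.
\end{equation}
If $\Im w\ge\eta$, then $|h_t(w)|\le y_t(1+\eta^{-1})$. In particular $|m_{\mu_t}(w_t)|^{-1}\le\Lambda$, and \eqref{approx} implies
\[
w_t+h_t(w_t)=F_N+O(\Lambda/N),\qquad h_t(w_t)=y_tF_N\E\beta_t^c+O(y_t\Lambda/N).
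\]
Summing the second relation and using \eqref{linc}, we find $\sum_th_t(w_t)=F_N-z+O(\Lambda/N)$. Likewise, \eqref{sub} gives $\omega_t+h_t(\omega_t)=F$ and $\sum_th_t(\omega_t)=F-z$. Therefore
\begin{equation}\label{fixed}
\Big|w_t-z-\sum_{s\ne t}h_s(w_s)\Big|\le\varrho,\qquad\omega_t=z+\sum_{s\ne t}h_s(\omega_s)
\end{equation}
for all $t$, with some $\varrho\le\Lambda/N$. The second equation also shows that $|\omega_t|\le\Lambda$.

\emph{Stability.} We claim that $|w_t-\omega_t|\le\Lambda\varrho$. If $\varrho>\eta$, this follows from $|w_t|+|\omega_t|\le\Lambda$. Suppose that $\varrho\le\eta$, and let
\[
\mathsf d:=\max_s\frac{|w_s-\omega_s|}{\sqrt{\Im w_s\,\Im\omega_s}}
\]
be attained at $s=t$. Each $h_s$ is a M\"obius automorphism of $\C^+$, so it preserves the ratio $|w-\omega|/\sqrt{\Im w\,\Im\omega}$. By \eqref{fixed}, the Cauchy--Schwarz inequality and the imaginary parts of \eqref{fixed},
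\[
|w_t-\omega_t|\le\varrho+\mathsf d\sum_{s\ne t}\sqrt{\Im h_s(w_s)\,\Im h_s(\omega_s)}\le\varrho+\mathsf d\sqrt{\Im w_t\,(\Im\omega_t-\eta)}.
\]
Dividing by $\sqrt{\Im w_t\,\Im\omega_t}\ge\eta$ gives $\mathsf d\le\varrho/\eta+\mathsf d\sqrt{1-\eta/\Im\omega_t}$. Thus $\mathsf d\le2\varrho\,\Im\omega_t/\eta^2$, and the claim follows. Since $\E\alpha_t^c=-1/w_t$, the claim and \eqref{approx} prove the proposition.
\end{proof}

The quantities $\mu_\boxplus$, $\cA$ and $\cK$ depend only on $(y_t)_t$. To study them, we fix $n$ and the $p_t$'s and consider the \emph{enlarged model}. It has standard Gaussian entries, $J=I$, sample size $ln$ and block sizes $lp_t$, where $l\to\infty$. It has the same $y_t$'s, and all our estimates apply to it with the same constants.

\begin{corollary}\label{smooth}
There is an integer $q$ such that every smooth $\psi$ supported in $[-b,b]$ satisfies
\begin{equation}\label{L2}
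\|S(\psi)\|_{L^2}\le C_b\|\psi\|_{C^{q+1}}.
\end{equation}
Furthermore, $\supp\mu_\boxplus\subset\Sigma$, and $\mu_\boxplus(\{0\})=1-y$ if $y\le1-c_0$.
\end{corollary}

\begin{proof}
Extend $\psi$ to $\C$ by $\psi(x+\ii\eta):=\vartheta(\eta)\sum_{i=0}^q\psi^{(i)}(x)(\ii\eta)^i/i!$, where $\vartheta$ is a fixed smooth cutoff equal to $1$ near $0$. Then $\bar\partial\psi$ has bounded support and $|\bar\partial\psi|\le C\|\psi\|_{C^{q+1}}|\eta|^q$. The Cauchy--Pompeiu (Helffer--Sj\"ostrand) formula gives
\[
S(\psi)=\frac n\pi\int_\C\bar\partial\psi(z)\,\big(m_N(z)-m(z)\big)\dd^2z.
\]
For large $q$, \eqref{L2} follows from Proposition \ref{first} and Minkowski's inequality.

Now apply \eqref{L2} and Lemma \ref{spec} to the enlarged model. If $\psi$ vanishes on $\Sigma$, then $S(\psi)=-ln\int\psi\dd\mu_\boxplus$ with probability tending to one as $l\to\infty$. Hence the integral is zero. If $y\le1-c_0$, take $\psi$ with $\psi(0)=1$ that vanishes on $[\lambda_-,\lambda_+]$. The same argument gives $1-y-\mu_\boxplus(\{0\})=0$.
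\end{proof}

\section{Proof of Theorem \ref{main}}\label{s.clt}

Let $\cD$ be the union of the two closed unit discs centred at $\pm10\ii$, and let $\gamma$ be its boundary, oriented \emph{clockwise}. Let $\cR$ be the space of rational functions that vanish at infinity and have all their poles in the interior of $\cD$. We call a function \emph{real} if it is real on the real axis. The residue theorem gives
\begin{equation}\label{cauchy}
S(f)=-\frac1{2\pi\ii}\oint_\gamma f(z)M(z)\dd z,\qquad M:=n(m_N-m),\qquad f\in\cR.
\end{equation}

\begin{prop}\label{rational}
The functions $\cA$ and $\cK$ are analytic and bounded on $\cD$ and $\cD^2$, uniformly in $N$. For real $f\in\cR$, the convergence \eqref{cf} holds with $\gamma_1=\gamma_2=\gamma$ in \eqref{asigma}.
\end{prop}

We prove this proposition first, with the help of three lemmas. Within distance $1$ of $\cD$, the functions $\alpha_t$ and all Stieltjes transforms of probability measures have modulus at most $1/8$, and $\Lambda=O(1)$. On $\cD$, Cauchy's estimate gives $\alpha_t'=O(1)$, and $1/m=-\omega_t-h_t(\omega_t)=O(1)$. The estimates below are uniform in $t$, in $j\in B_t$ and in $z,\zeta\in\cD$. We write $Y\approx Z$ if $\E|Y-Z|\le CN^{-1/2}$, and
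\[
\Delta h:=\frac{h(z)-h(\zeta)}{z-\zeta},\qquad\text{with }\Delta h:=h'(z)\text{ if }z=\zeta.
\]
By \eqref{q1}, \eqref{shift} and Proposition \ref{first}, we have $s_j\approx g_j\approx\alpha_t^c\approx\alpha_t$.

The first lemma identifies the two point function that \eqref{q3} will produce. Set
\begin{gather*}
V_j(z,\zeta):=\tau_j\big(G_j(z)\Pi_jG_j(\zeta)\big)-g_j(z)g_j(\zeta),\\
v_t(z,\zeta):=\frac{1-y_t}{\theta_t}\big(\Delta\alpha_t-\alpha_t(z)\alpha_t(\zeta)\big),\qquad\theta_t:=1-y_t+\frac{y_t}{(1+\alpha_t(z))(1+\alpha_t(\zeta))}.
\end{gather*}
Note that $|\theta_t-1|\le1/2$.

\begin{lemma}\label{two}
For $j\in B_t$, we have $V_j\approx v_t$.
\end{lemma}

\begin{proof}
Let $A:=G(z)Q_tG(\zeta)$ and $V:=(n-p_t)^{-1}\Tr AQ_t-\alpha_t(z)\alpha_t(\zeta)$. The corrections in \eqref{rank1} have rank one, so $V_j\approx V$ for every $j\in B_t$. Again by \eqref{rank1},
\[
\tilde x_j^\T Au_j=\Big(\tilde x_j-\frac{\tilde x_j^\T G_j(z)u_j}{1+s_j(z)}u_j\Big)^{\T}G_j(z)\frac{\Pi_jG_j(\zeta)-s_j(\zeta)I}{1+s_j(\zeta)}u_j
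\approx\frac{1-\phi(g_j(z))}{1+g_j(\zeta)}V_j.
\]
In the last step we multiplied out and used \eqref{q1} to replace each form $\tilde x_j^\T Ru_j$ or $u_j^\T Ru_j$ by $\tau_j(R)$. Each product contains at most one form of the first kind, and its other factors are bounded. Now \eqref{dual} gives
\[
\frac1n\Tr A=\frac1n\Tr AQ_t+\frac1n\Tr AP_t\approx(1-y_t)\alpha_t(z)\alpha_t(\zeta)+\theta_tV.
\]
On the other hand, the resolvent identity gives $n^{-1}\Tr A=(1-y_t)\Delta\alpha_t^c$. Finally, $\Delta\alpha_t^c\approx\Delta\alpha_t$ by Proposition \ref{first} and Cauchy's formula on the circles of radius $2$ around $\pm10\ii$. Solving for $V$ proves the lemma.
\end{proof}

Fix a real $f\in\cR$. For $\xi$ in a bounded interval, put $\ee:=e^{\ii\xi S(f)}$ and $\Psi(\xi):=\E\ee$.

\begin{lemma}\label{second}
With $U_t(z,\zeta):=v_t(z,\zeta)/(1+\alpha_t(\zeta))$, we have, uniformly in $\xi$,
\[
(n-p_t)\E[\ee\,\cE_t(z)]=-\frac{\Psi(\xi)}{(1+\alpha_t(z))^2}\Big[U_t(z,z)+\frac\xi\pi\oint_\gamma f'(\zeta)U_t(z,\zeta)\dd\zeta\Big]+O(N^{-\epsilon}).
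\]
\end{lemma}

\begin{proof}
We treat the two parts of each summand in \eqref{defect}. Omitted arguments are $z$. Since $u_j^\T G_j\Pi_jG_ju_j\approx V_j(z,z)+g_j^2$, identity \eqref{shift} gives $(n-p_t)(g_j-\alpha_t^c)\approx V_j(z,z)/(1+g_j)$. Hence
\begin{equation}\label{part1}
(n-p_t)\big(\phi(g_j)-\phi(\alpha_t^c)\big)\approx\frac{U_t(z,z)}{(1+\alpha_t)^2}.
\end{equation}

Next, \eqref{rank1} gives $\Tr G-\Tr G_j=-\partial_z\log(1+s_j)$. By \eqref{cauchy} and integration by parts,
\[
\ee=\ee_j\exp\Big(-\frac\xi{2\pi}\oint_\gamma f'(\zeta)\log\frac{1+s_j(\zeta)}{1+g_j(\zeta)}\dd\zeta\Big),
\]
where $\ee_j$ is bounded and independent of $x_j$. In particular $\ee_j\approx\ee$. Taylor's formula yields
\[
\frac{\ee}{1+s_j}=\frac{\ee_j}{1+g_j}\Big[1-\frac{d_j}{1+g_j}-\frac\xi{2\pi}\oint_\gamma\frac{f'(\zeta)d_j(\zeta)}{1+g_j(\zeta)}\dd\zeta\Big]+O\Big(|d_j|^2+\oint_\gamma|d_j(\zeta)|^2|\mathrm d\zeta|\Big).
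\]
Multiply by $(n-p_t)D_j(A_j)$ and apply $\E_j$. The remainder contributes $O(N^{-\epsilon})$, by \eqref{q1} and H\"older's inequality. By \eqref{q2}, \eqref{q3} and Lemma \ref{conc}, up to errors $O(N^{-\epsilon})$ in $L^1$,
\[
(n-p_t)\E_jD_j(A_j)=0,\qquad(n-p_t)\E_j\big[D_j(A_j)d_j(\zeta)\big]=2(1-\phi(g_j))V_j(z,\zeta)=\frac{2V_j(z,\zeta)}{1+g_j}.
\]
Taking the full expectation and using Lemma \ref{two}, we obtain
\[
(n-p_t)\E\Big[\ee\,\frac{D_j(A_j)}{1+s_j}\Big]=-\frac{\Psi(\xi)}{(1+\alpha_t)^2}\Big[2U_t(z,z)+\frac\xi\pi\oint_\gamma f'(\zeta)U_t(z,\zeta)\dd\zeta\Big]+O(N^{-\epsilon}).
\]
Add the contribution of \eqref{part1} and average over $j\in B_t$.
\end{proof}

The third lemma is purely algebraic.

\begin{lemma}\label{kernel}
On $\cD^2$,
\begin{equation}\label{Gamma}
\Gamma(z,\zeta):=\sum_{t=1}^k\frac{y_t\beta_t'(z)}{m(z)}U_t(z,\zeta)=\sum_{t=1}^k\partial_z\log\Delta\omega_t-(k-1)\partial_z\log\Delta F.
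\end{equation}
Consequently, $\Gamma(z,z)=\cA(z)$ and $\partial_\zeta\Gamma(z,\zeta)=\cK(z,\zeta)$.
\end{lemma}

\begin{proof}
From $F=\omega_t+h_t(\omega_t)$ and \eqref{h} we get
\[
\Delta\omega_t=\rho_t\Delta F,\qquad\rho_t:=\frac1{1+\ell_t},\qquad\ell_t:=\frac{y_t(1-y_t)}{(1-y_t-\omega_t(z))(1-y_t-\omega_t(\zeta))},
\]
where $|\ell_t|<1$. By \eqref{sub}, $\sum_t\Delta\omega_t=1+(k-1)\Delta F$. Thus $\Delta F\ne0$ and
\begin{equation}\label{rho}
\sum_t\rho_t=k-1+1/\Delta F.
\end{equation}
We also have $\Delta\alpha_t=\alpha_t(z)\alpha_t(\zeta)\Delta\omega_t$ and, by \eqref{lin}, $\theta_t\Delta\alpha_t=\Delta m=m(z)m(\zeta)\Delta F$. Hence
\[
v_t=(1-y_t)\frac{\alpha_t(z)^2\alpha_t(\zeta)^2}{m(z)m(\zeta)}\,\rho_t(\Delta\omega_t-1).
\]
Now use $\beta_t'=\beta_t^2\omega_t'$, $\alpha_t/(1+\alpha_t)=\beta_t$ and $\alpha_t\beta_t/m=1/(1-y_t-\omega_t)$. The $t$-th term of $\Gamma$ becomes
\[
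(\partial_z\ell_t)\,\rho_t(\rho_t\Delta F-1)=\partial_z\log\rho_t-\Delta F\,\partial_z\rho_t.
\]
By \eqref{rho}, $-\Delta F\sum_t\partial_z\rho_t=\partial_z\log\Delta F$. This proves \eqref{Gamma}. The last assertion follows from $F=-1/m$ and the general identities
\[
\partial_z\log\Delta h\big|_{\zeta=z}=\frac{h''(z)}{2h'(z)},\qquad\partial_\zeta\partial_z\log\Delta h=\frac{h'(z)h'(\zeta)}{(h(z)-h(\zeta))^2}-\frac1{(z-\zeta)^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{rational}]
By its definition and $\sum_ty_t\le C_0$, the kernel $\Gamma$ is analytic and uniformly bounded on a fixed neighbourhood of $\cD^2$. With Lemma \ref{kernel}, this gives the first claim.

By the first relations in \eqref{linc} and \eqref{lin}, followed by a Taylor expansion of $\phi$ at $\alpha_t$,
\begin{align*}
m'(\beta_t^c-\beta_t)-\beta_t'(m_N-m)&=(1-y_t)\big[\alpha_t'(\beta_t^c-\beta_t)-\beta_t'(\alpha_t^c-\alpha_t)\big]\\
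&=(1-y_t)\alpha_t'\cE_t+O(|\alpha_t^c-\alpha_t|^2).
\end{align*}
Here all functions are evaluated at $z$. Multiply by $ny_t$ and sum over $t$. By the second relations in \eqref{linc} and \eqref{lin}, the left side becomes $zm'M-(m+zm')M=-mM$. Therefore
\[
M=-\frac1m\sum_ty_t\alpha_t'\,(n-p_t)\cE_t+O\Big(n\sum_ty_t|\alpha_t^c-\alpha_t|^2\Big).
\]
The error has expectation $O(1/N)$ by Proposition \ref{first}. Since $\beta_t'=\alpha_t'/(1+\alpha_t)^2$, Lemmas \ref{second} and \ref{kernel} give
\begin{align*}
\E[\ee M(z)]&=\Psi(\xi)\Big[\Gamma(z,z)+\frac\xi\pi\oint_\gamma f'(\zeta)\Gamma(z,\zeta)\dd\zeta\Big]+O(N^{-\epsilon})\\
&=\Psi(\xi)\Big[\cA(z)-\frac\xi\pi\oint_\gamma f(\zeta)\cK(z,\zeta)\dd\zeta\Big]+O(N^{-\epsilon}).
\end{align*}
By \eqref{cauchy},
\[
\Psi'(\xi)=-\frac1{2\pi}\oint_\gamma f(z)\E[\ee M(z)]\dd z=(\ii a_f-\xi\sigma_f^2)\Psi(\xi)+O(N^{-\epsilon}).
\]
The coefficients are bounded and $\Psi(0)=1$. Integrating this equation proves \eqref{cf}.
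\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The claims about the spectrum and the support are Lemma \ref{spec} and Corollary \ref{smooth}. For small $\kappa>0$, let $\Sigma_\kappa$ be the closed $\kappa$-neighbourhood of $\Sigma$ in $\C$, and let $\|\cdot\|_\kappa$ be the supremum norm on it. Choose a real smooth cutoff $\chi$ on $\R$ that equals $1$ on $\Sigma$ and is supported in $\Sigma_{\kappa/2}$. For $f$ analytic near $\Sigma_\kappa$, the bound \eqref{L2} and Cauchy's estimates give
\begin{equation}\label{cont}
\|S(\chi f)\|_{L^2}\le C_\kappa\|f\|_\kappa,\qquad\text{while}\qquad\PP\big(S(f)=S(\chi f)\big)\to1.
\end{equation}

\emph{Extension of the mean and the variance.} For $f,\tilde f\in\cR$, put
\[
a(f):=-\frac1{2\pi\ii}\oint_\gamma f\cA\dd z,\qquad\sigma(f,\tilde f):=-\frac1{2\pi^2}\oint_\gamma\oint_\gamma f(z)\tilde f(\zeta)\cK(z,\zeta)\dd\zeta\dd z.
\]
Apply Proposition \ref{rational} to a real $f\in\cR$ in the enlarged model, where $a(f)$ and $\sigma(f,f)$ do not depend on $l$. By L\'evy's continuity theorem, $a(f)$ is real, $\sigma(f,f)\ge0$, and $S(\chi f)$ converges in law to $\mathcal N(a(f),\sigma(f,f))$ as $l\to\infty$. Fatou's lemma and \eqref{cont} give $a(f)^2+\sigma(f,f)\le C_\kappa^2\|f\|_\kappa^2$. By polarization and decomposition into real functions,
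\begin{equation}\label{forms}
|a(f)|\le C_\kappa\|f\|_\kappa,\qquad|\sigma(f,\tilde f)|\le C_\kappa\|f\|_\kappa\|\tilde f\|_\kappa
\end{equation}
on all of $\cR$, with a new constant $C_\kappa$ that does not depend on $N$.

The complement of $\Sigma_\kappa$ is connected. By Runge's theorem, if $f$ is analytic near $\Sigma_\kappa$, then $(z-10\ii)f(z)$ is a uniform limit on $\Sigma_\kappa$ of polynomials in $(z-10\ii)^{-1}$. So $f$ is a uniform limit of elements of $\cR$. Thus $a$ and $\sigma$ extend uniquely to such functions with \eqref{forms} preserved, and the extensions are consistent as $\kappa$ decreases.

\emph{Identification.} Let $f_z(\lambda):=(\lambda-z)^{-1}$. By \eqref{forms}, $a(f_z)$ and $\sigma(f_z,f_\zeta)$ are analytic in $z,\zeta\in\C\setminus\Sigma$. For $z,\zeta$ in the interior of $\cD$, the residue theorem gives
\[
a(f_z)=\cA(z),\qquad\sigma(f_z,f_\zeta)=2\cK(z,\zeta).
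\]
Since $\cD$ meets both half planes, these identities hold for all non-real $z,\zeta$ at which \eqref{A} and \eqref{K} are defined. This completes the proof of (i). Now let $f,\gamma_1,\gamma_2$ be as in (ii), and take $\kappa$ so small that both contours surround $\Sigma_\kappa$. On $\Sigma_\kappa$ we have $f=-(2\pi\ii)^{-1}\oint_{\gamma_i}f(z)f_z\dd z$ for $i=1,2$. Hence $a(f)=a_f$ and $\sigma(f,f)=\sigma_f^2$, and both are bounded by \eqref{forms}.

\emph{Conclusion.} Choose $\tilde f\in\cR$ with $\|f-\tilde f\|_\kappa$ small. We may take $\tilde f$ real, by averaging it with $\overline{\tilde f(\bar z)}$. This shows that $a_f\in\R$ and $\sigma_f^2\ge0$. By \eqref{cont},
\[
\big|\E e^{\ii\xi S(f)}-\E e^{\ii\xi S(\tilde f)}\big|\le C_\kappa|\xi|\,\|f-\tilde f\|_\kappa+o(1).
\]
By \eqref{forms}, the means and variances attached to $f$ and $\tilde f$ differ by $O(\|f-\tilde f\|_\kappa)$, uniformly in $N$. Apply Proposition \ref{rational} to $\tilde f$, let $N\to\infty$, and then let $\tilde f\to f$. This proves \eqref{cf}. The normalized CLT follows by passing to subsequences along which $a_f$ and $\sigma_f^2$ converge.
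\end{proof}

\appendix
\section{Proofs of Lemmas \ref{spec} and \ref{regular}}\label{s.app}

We use three published results on a real $N\times q$ matrix $Z$ with independent centred entries.
\begin{itemize}
\item[(a)] If $\E Z_{ij}^4\le C$ and $q\le CN$, then $\E\|Z\|\le C'\sqrt N$, where $C'$ depends only on $C$. This is a special case of Lata{\l}a's inequality \cite{Lat}.
\item[(b)] If $|Z_{ij}|\le L$, then $\Var\|Z\|\le4L^2$. This follows from the convex Poincar\'e inequality \cite[Theorem 3.17]{BLM}.
\item[(c)] Suppose that $q\le N$, the rows of $Z$ are identically distributed, $\E Z_{ij}^2=1$, and $\sup_w\PP(|Z_{ij}-w|<a)<b$ for some $a>0$ and $b<1$. Then, for small $s>0$,
\[
\PP\big(s_{\min}(Z^\T)<s(\sqrt{N+1}-\sqrt q)\big)\le(Cs\log(1/s))^{N-q+1}+e^{-cN},
\]
where $C,c$ depend only on $a,b$ \cite[Theorem 2]{Liv}.
\end{itemize}
Under Assumption \ref{as1}, the anti-concentration condition in (c) follows from the Paley--Zygmund inequality applied to $|X_{ji}-w|^2$.

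We also need a truncation that preserves the mean; a similar coupling is used in \cite[Appendix I]{BHXZ}. Put $L:=N^{(1-\epsilon)/2}$, so that $L^{-4-\delta}=N^{-2-\delta/4}$. For an entry $x$ of $X$, let $\nu:=\E x\mathbf 1(|x|\le L)$. Then $|\nu|\le C_0L^{-3-\delta}$. Independently of everything else, set $\hat x:=-L\operatorname{sgn}\nu$ with probability $|\nu|/(L+|\nu|)$, and set $\hat x:=x\mathbf 1(|x|\le L)$ otherwise. Then
\[
\E\hat x=0,\quad|\hat x|\le L,\quad\E\hat x^2=1+o(1),\quad\E|\hat x|^{4+\delta}\le2C_0,\quad\PP(\hat x\ne x)\le2C_0L^{-4-\delta}.
\]
The resulting matrix $\widehat X$ has i.i.d.\ columns, and $\PP(\widehat X=X)\to1$.

\begin{proof}[Proof of Lemma \ref{spec}]
The bounds on random quantities in this proof hold with probability tending to one. Applying (a) and (b) to $\widehat X^\T$ gives $\|X\|\le C\sqrt N$.

Let $Y$ consist of a deterministic set of $q\le(1-c_0)N$ rows of $X$, say the first $q$. By (c), $s_{\min}(Y)\ge c_1\sqrt N$ for a constant $c_1>0$. We claim that
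\begin{equation}\label{smin}
s_{\min}(YJ)\ge c\sqrt N.
\end{equation}
Only the case $J=I-vv^\T$, with $v=\mathbf 1/\sqrt N$, needs an argument. Let $R_j$ be the projection onto the orthogonal complement of $x_1,\dots,x_{j-1}$ in $\R^N$. Put $\xi_j:=x_j^\T R_jv/\|R_jv\|$, with $0/0:=0$. Then
\[
\|R_{j+1}v\|^2=\|R_jv\|^2\Big(1-\frac{\xi_j^2}{\|R_jx_j\|^2}\Big),\qquad\|R_jx_j\|\ge s_{\min}(Y).
\]
Given the earlier rows, $\xi_j$ has second moment at most $1$ and fourth moment at most $C$. Chebyshev's inequality and a union bound give $\sum_j\xi_j^2\le2N$ and $\max_j\xi_j^2\le N^{2/3}$. Hence $\|R_{q+1}v\|^2\ge\exp(-4/c_1^2)$. Every $w$ in the row space of $Y$ satisfies
\[
\|Jw\|^2=\|w\|^2-(v^\T w)^2\ge\|R_{q+1}v\|^2\|w\|^2.
\]
This proves \eqref{smin}.

By Assumption \ref{as2}, the blocks can be merged into $O(1)$ groups of at most $(1-c_0)N$ rows each. Applying \eqref{smin} to each group, we obtain
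\begin{equation}\label{blocks}
cN\,I\le X_tJX_t^\T\le CN\,I\qquad\text{simultaneously for all }t.
\end{equation}
By \eqref{H}, it follows that $(CN)^{-1}JX^\T XJ\le H\le(cN)^{-1}JX^\T XJ$. Thus $\|H\|\le\lambda_+$. If $y\le1-c_0$, then \eqref{smin} applies to $Y=X$. In that case $H$ has rank $p$, and its nonzero eigenvalues are at least $\lambda_-$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{regular}]
Let $X^{\rm g}$ be an independent standard Gaussian matrix. Obtain $\widetilde X$ from $\widehat X+N^{-3}X^{\rm g}$ by rescaling each row so that its entries have variance one. The scaling factors are $1+o(1)$ and do not affect the projections. Assumption \ref{as1}, the existence of densities and the first bound in \eqref{reg} are immediate. The projection of a row of $\widetilde X$ onto a $(q+1)$-dimensional subspace has density at most $(CN^3)^{q+1}$. This gives the second bound in \eqref{reg}.

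With probability tending to one, $\widehat X=X$, $\|X^{\rm g}\|\le C\sqrt N$ and \eqref{blocks} holds. On this event, \eqref{H} gives $\|P_t-\widetilde P_t\|\le CN^{-3}$ for every $t$. Since $k\le C_0N$, the lemma follows.
\end{proof}

\end{document}
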